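# The Limits of Coherence by Construction in Defeasible Logics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A defeasible logic is coherent if it never both proves a literal and reports it unprovable. A designer can establish coherence by hand, as Nute requires, or obtain it from a design principle such as strong negation. We study what is lost by the second method. Consider logics on finite propositional theories whose inference rules are first-order, use earlier conclusions positively, and attach tags to single literals or rules. We prove that for every recursively enumerable class of coherent logics of this kind there is a coherent logic, with only the four conventional tags, such that no member of the class draws all its conclusions. The restriction on tags is sharp: with tags on pairs, strong negation represents every such coherent logic. This remedy fails when logics import conclusions from one another. Under Kunen's or the well-founded semantics, incompleteness then extends to function-free meta-programs of any arity, and pooling two logics that satisfy strong negation and never conflict can require ground programs of size $2^{n^{\Omega(1)}}$.

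## Introduction

Defeasible logics are often designed to order. One application needs ambiguity to propagate, another needs obligations and permissions, and a third needs several standards of proof at once. Each new logic must at least be *coherent*: it must not conclude both that a literal is provable and that it is not.

There are two established ways to secure this. Nute's framework (Nute 1994) admits any inference rules beyond a fixed kernel, provided that the result is coherent, and leaves the proof to the designer. The framework of (Antoniou, Billington, Governatori and Maher 2000) derives each rule for failure mechanically from the matching rule for success, by the Principle of Strong Negation. Coherence is then automatic. The principle has become a standard way to define defeasible logics (Billington et al. 2010; Governatori et al. 2013).

Antoniou et al. presented their framework as a first step towards two goals: a methodology for designing logics, and the ability to use several logics together. They showed that it represents those of Nute's logics that satisfy the principle, and regarded some others as beyond it. This leaves a basic question. Can strong negation, or some better principle, guarantee coherence without giving up any coherent logic?

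In this paper we answer the question for finite propositional theories and for first-order inference rules that use earlier conclusions positively.

- If tags are attached to single literals or rules, no effective principle can do so (Theorem 5). The designer may rewrite the inference rules, add any number of tags and draw extra conclusions, and some coherent logic will still be out of reach. For strong negation we give an explicit example.
- If tags may be attached to pairs, strong negation itself represents every coherent logic (Theorem 8). Thus meta-programs are more general than Antoniou et al. claimed.
- If logics import conclusions from one another, incompleteness returns. It now applies to function-free meta-programs of any arity, under Kunen's or the well-founded semantics (Theorem 9). Under these semantics, pooling two non-conflicting logics that satisfy the principle can require ground programs of size $2^{n^{\Omega(1)}}$ (Theorem 10).

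Earlier work compares the expressiveness of particular logics (Maher 2012), combines four of them through annotations (Governatori and Maher 2017), and delimits a wider class of logics that retains the traditional properties (Maher 2024). Our incompleteness theorems concern all effective classes at once. They do not follow merely from the undecidability of coherence, since a decidable class may contain an equivalent of every member of an undecidable one. Theorem 8 is an instance of this.

We borrow several ideas. Stolboushkin and Taitslin (1999) proved that a class of database queries has no effective syntax, and Ioannidis and Ramakrishnan (1995) encoded Diophantine equations by counting tuples. The cutting of cycles in our central lemma builds on (Fagin, Stockmeyer and Vardi 1995). Theorem 8 applies stage comparison (Moschovakis 1974); see also (Kunen 1988) on the expressive power of three-valued completion. The last step of Theorem 10 uses a substitution familiar from monotone interpolation (Krajíček 1997) and hazard-free circuits (Ikenmeyer et al. 2019; Jukna 2021).

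The next section defines logics and frameworks. The following three sections prove the three groups of results in turn.

## Defeasible Logics

### Theories and Inference Rules

A *theory* $D=(F,R,>)$ consists of a set of facts, a set of rules and an acyclic superiority relation on rules. A rule is strict ($\to$), defeasible ($\Rightarrow$) or a defeater ($\rightsquigarrow$). Rules are labelled, so a theory may contain several copies of one rule. Theories are propositional, and finite unless we say otherwise.

We view $D$ as a relational structure. Its elements are its rules, its atoms and their negations. Unary relations identify the atoms, the facts and the three kinds of rule. Binary relations give heads, body membership, complementation ($\sim$) and superiority. A first-order formula over these relations is *pure*.

A *logic* has finitely many pairs of tags $+\tau,-\tau$, among them $+\partial,-\partial$. A *conclusion* is a tag attached to an element. A *condition* is built with $\wedge,\vee,\exists,\forall$ from pure formulas and tests $\pm\tau y\in P$, where $P$ stands for the conclusions drawn so far. Tests are never negated, so a condition stays true as $P$ grows. The logic gives each tag $t$ a condition $C_t(x)$.

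A set $P$ is *closed* if $ta\in P$ whenever $C_t(a)$ holds for $P$. The conclusions $L(D)$ of a logic $L$ form the least closed set. For finite $D$ they are exactly the lines of derivations. For infinite $D$, which we use only as a tool, they are reached by transfinite iteration.

The standard logic $DL$ has this form. Call a rule *applicable* if $+\partial a\in P$ for every $a$ in its body, and *discarded* if $-\partial a\in P$ for some $a$ in its body. Call strict and defeasible rules *supportive*. The positive conditions of $DL$ are:

- $+\Delta x$: $x$ is a fact, or some strict rule for $x$ has $+\Delta a\in P$ for every $a$ in its body.
- $+\partial x$: either $+\Delta x\in P$, or all of the following hold: $-\Delta{\sim}x\in P$; some supportive rule for $x$ is applicable; and every rule for ${\sim}x$ is discarded or inferior to an applicable supportive rule for $x$.

The conditions for $-\Delta$ and $-\partial$ are their strong negations, defined next.

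### The Principle of Strong Negation

The *strong negation* $sneg(C)$ of a condition exchanges $\wedge$ with $\vee$, $\exists$ with $\forall$, and $+\tau$ with $-\tau$, and negates the pure formulas. A logic satisfies the *Principle of Strong Negation* if $C_{-\tau}=sneg(C_{+\tau})$ for every pair of tags, up to double negation of pure formulas.

Let $\overline P$ be the set of conclusions whose opposite is not in $P$. By induction on $C$,

$$sneg(C)\text{ holds for }P\quad\text{iff}\quad C\text{ fails for }\overline P. \tag{1}$$

A set $P$ is *coherent* if it contains no pair $+\tau a,-\tau a$, that is, if $P\subseteq\overline P$. By (1), $C$ and $sneg(C)$ cannot both hold for a coherent set. Hence, if $L$ satisfies the principle, every stage of the iteration is coherent, and so is $L(D)$. This argument applies to infinite theories too.

### Frameworks

A logic is *coherent* if on no finite theory does it conclude both $+\partial a$ and $-\partial a$. A logic $M$ *covers* $L$ if, on every finite theory, each conclusion of $L$ with tag $\pm\partial$ is a conclusion of $M$.

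A *framework* is a recursively enumerable set of coherent logics. Any decidable criterion on inference rules that guarantees coherence defines a framework, and strong negation is one such criterion. These requirements are deliberately weak. A member of a framework need not be coherent on its other tags, and it may cover $L$ without being equivalent to $L$.

### Extensions of $DL$

Call a literal $x$ *idle* if it is not a fact and its only rule is $x\to x$. $DL$ draws no conclusion about an idle literal.

Let $\Phi^+$ and $\Phi^-$ be conditions without free variables. The logic $DL[\Phi^+,\Phi^-]$ adds the disjunct "$x$ is idle and $\Phi^+$" to the condition for $+\partial x$, and the disjunct "$x$ is idle and $\Phi^-$" to the condition for $-\partial x$. It keeps all conclusions of $DL$. We call $\Phi^+$ and $\Phi^-$ *exclusive* if no coherent set of conclusions over a finite theory satisfies both.

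**Lemma 1** *If $\Phi^+$ and $\Phi^-$ are exclusive, then the conclusions of $DL[\Phi^+,\Phi^-]$ on any finite theory form a coherent set.*

*Proof.* Consider the first line of a derivation that completes a pair $+\tau x,-\tau x$, and let $P$ be the set of earlier lines. Then $P$ is coherent and satisfies the conditions for both members of the pair. The conditions of $DL$ cannot both hold, so $\tau=\partial$ and $x$ is idle.

Neither $+\Delta x$ nor $-\Delta x$ is ever derived, because each requires itself. The $DL$ condition for $-\partial x$ requires $-\Delta x$, so $P$ satisfies $\Phi^-$. The $DL$ condition for $+\partial x$ requires $+\Delta x$ or an earlier $+\partial x$, so the first occurrence of $+\partial x$ was justified by $\Phi^+$. Thus $P$ satisfies $\Phi^+$ as well, a contradiction. ∎

## The Incompleteness of Frameworks

We associate a logic with each polynomial equation. The logic is coherent if the equation has no solution. We then show that any coherent logic covering it yields a checkable certificate that there is no solution. A framework covering all these logics would therefore decide Hilbert's tenth problem.

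### Logics from Equations

We first encode structures as theories. Let $E$ be a structure with binary relations $R_1,\dots,R_s$, a unary relation being treated as a set of pairs $(a,a)$. Let $R_0$ be equality. The theory $D(E)$ has an atom for each element of $E$ and one further atom $q$. Its rules are $q\to q$ and, for each $i$ and each $(a,b)\in R_i$, $2^i$ copies of $a\rightsquigarrow b$.

Conversely, every theory *describes* a structure. The elements are the heads of defeaters. A pair $(a,b)$ is in $R_i$, for $i\ge1$, if the number of defeaters $a\rightsquigarrow b$ is below $2^{s+1}$ and has bit $i$ set. This definition is first-order, and $D(E)$ describes $E$.

Let $f$ and $g$ be polynomials in $m$ variables with natural coefficients. Write them as sums of monomials with coefficient 1, repeating monomials as necessary. For sets $\vec X=(X_1,\dots,X_m)$, let $f(\vec X)$ be the corresponding disjoint union of Cartesian products, an empty product being a singleton. A *board* is the disjoint union of

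- sets $X_1,\dots,X_m$ and $W$,
- the sets $U=f(\vec X)$ and $V=g(\vec X)$, and
- the sets $W\times U$ and $W\times V$, whose members we call *cells*.

It has unary relations marking these sets and the summands of $U$ and $V$, and binary relations for the projections of tuples and cells. Being isomorphic to a board is a first-order property.

Let $\Phi_U$ be the conjunction of the following conditions.

1. The structure described by the theory is isomorphic to a board.
2. Every element of $W\cup U$ is a coordinate of some cell $c\in W\times U$ with $+\partial c\in P$.
3. If distinct cells $c,c'\in W\times U$ share a coordinate, then $-\partial c\in P$ or $-\partial c'\in P$.

Define $\Phi_V$ likewise, and let $L_{f,g}=DL[\Phi_U,\Phi_V]$.

**Lemma 2** *If $f=g$ has no solution in the natural numbers, then $L_{f,g}$ is coherent.*

*Proof.* If a coherent set satisfies $\Phi_U$, the cells of $W\times U$ tagged $+\partial$ form a bijection between $W$ and $U$. If it also satisfies $\Phi_V$, then $|U|=|W|=|V|$, and the sizes of the $X_i$ solve the equation. So the two conditions are exclusive, and Lemma 1 applies. ∎

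A *marked board* gives each cell a mark $1$, $0$ or $*$. We use three families of marked boards with $|X_i|=n_i$, where each $n_i$ is a natural number or $\aleph_0$.

- In $A(\vec n)$, $W$ is a copy of $U$. A cell $(w,u)\in W\times U$ is marked $1$ if $w$ is the copy of $u$, and $0$ otherwise. All cells of $W\times V$ are marked $*$.
- $B(\vec n)$ is defined in the same way with $U$ and $V$ exchanged.
- $S(\vec n)$ is defined when $|U|=|V|$. Here $W$ is a copy of both sets, and both kinds of cell are marked $1$ or $0$ accordingly.

Both $A(\vec n)$ and $B(\vec n)$ are obtained from $S(\vec n)$, up to isomorphism, by changing some marks to $*$.

### Hiding a Conclusion

A logic can inspect its whole theory. If the mark $*$ were written in any simple way, a logic could recognize it and draw conclusions from its presence. We need a way of writing marks that prevents this.

A *gadget* is a finite theory of facts and defeasible rules, without negated literals, in which one atom $c$ is the *root*. Let $\mathcal G=(G_1,G_0,G_*)$ be a triple of gadgets and $E$ a marked board. The theory $E^{\mathcal G}$ consists of $D(E)$, which ignores the marks, together with a fresh copy of $G_j$ for each cell marked $j$. The root of the copy is identified with the cell. Gadgets have no defeaters, so $E^{\mathcal G}$ still describes the board.

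**Lemma 3** *From a logic $M$ one can compute a triple $\mathcal G$ such that, for every finite or countable marked board $E$:*

1. *On $E^{\mathcal G}$, $DL$ concludes $+\partial c$ for each cell $c$ marked $1$, and $-\partial c$ for each cell $c$ marked $0$.*
2. *If $E'$ is obtained from $E$ by changing some marks to $*$, then every conclusion about $q$ in $M(E'^{\mathcal G})$ is in $M(E^{\mathcal G})$.*

We use Hanf's locality theorem (Fagin, Stockmeyer and Vardi 1995; Libkin 2004, Chapter 4). It states that if a bijection between two finite structures preserves the isomorphism type of the neighbourhood of radius $3^k$ of each element, then the structures agree on all sentences of quantifier rank at most $k$.

*Proof.* We regard a set of conclusions as a *colouring* of elements by sets of tags. That a colouring is closed under the rules of $M$ is a first-order sentence. Let $k$ be its quantifier rank and let $\rho=3^k$.

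*Blocks.* A *block* consists of atoms $p_{-2\rho},\dots,p_{2\rho}$, their negations, the rules $p_i\Rightarrow p_{i+1}$ for $i<2\rho$, and an *exit* rule with body $p_{2\rho}$. Its *entry* is $p_{-2\rho}$ and its *middle* is $p_0$. A *link* from one block to another makes the entry of the second the head of the exit of the first.

A *ring* is a cycle of linked blocks. A *line* is a sequence of linked blocks whose last exit has a fresh atom as head. A line is *fed* if its first entry is a fact, and there are no other facts. A *hub* is a defeasible rule with head $c$ whose body is a set of middles. We say that it *owns* the blocks of these middles.

Given a colouring, the *type* of a link is the pair of colourings of its source and target blocks. Let $\kappa$ be the number of possible types, which is computable from $M$. Put

$$K=\kappa!,\qquad N=(\kappa+1)\kappa^2K.$$

*The gadgets.* Let $H_j$ be the following gadget with $j$ hubs. Each hub owns all the blocks of a separate fed line of $N$ blocks. There are also $K$ unfed lines of $j$ blocks, and the $i$-th hub owns the $i$-th block of each. Then:

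- $G_0$ is $H_{N+K}$.
- $G_1$ is $H_N$ with $K$ new hubs, each owning a new fed line of $N+K$ blocks.
- $G_*$ is $H_N$ with $K$ new hubs, each owning a new fed line of $N$ blocks, and with $K$ rings of $K$ blocks. The $i$-th new hub also owns the $i$-th block of each ring.

No negated literal is a fact or a head in $E^{\mathcal G}$. Hence $DL$ gives $+\partial$ to every atom of a fed line and $-\partial$ to every atom of an unfed line. The new hubs of $G_1$ are therefore applicable, and all hubs of $G_0$ are discarded. This proves part 1.

*Rewiring.* To *rewire* a coloured gadget is to permute the targets of links of the same type, leaving all colours unchanged. We claim that rewiring preserves all sentences of rank at most $k$, even when $c$ and $\neg c$ are named by unary relations.

Apply Hanf's theorem to the identity map. A neighbourhood of radius $\rho$ that contains no end of a link is unchanged. A neighbourhood that contains an end of a link lies within distance $2\rho$ of that end. Every middle is at distance at least $4\rho$ from that end, so the neighbourhood lies strictly between the middles of the two linked blocks. After rewiring, the block containing its centre is linked, on that side, to a block with the same colouring as before. The two neighbourhoods are therefore isomorphic, which proves the claim.

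*Cutting out a ring.* Any coloured line of $N+K$ blocks can be rewired into a line of $N$ blocks and a ring of $K$ blocks.

To see this, take $\kappa^2K$ disjoint runs of $\kappa+1$ consecutive links. Each run contains two links of the same type with $\ell$ blocks between them, for some $1\le\ell\le\kappa$. At least $K$ runs agree on the type and on $\ell$. Since $\ell$ divides $K$, we can choose $K/\ell$ of these runs. Let $\lambda_i,\lambda_i'$ be the two links in the $i$-th chosen run, in order. Give $\lambda_i$ the old target of $\lambda_i'$. Give $\lambda_i'$ the old target of $\lambda_{i+1}$, reading indices cyclically. The line now bypasses the chosen segments, and these form one ring of $K$ blocks.

*Rewiring into $G_*$.* Colour $E^{\mathcal G}$ by $M(E^{\mathcal G})$. As the least closed set, this colouring is invariant under all automorphisms of the theory.

In a copy of $G_0$, the $K$ unfed lines can be permuted by automorphisms, so they are coloured alike. Cut a ring out of each, at the same positions. The $K$ rings pass through the same $K$ hubs in the same order. The result is a copy of $G_*$.

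In a copy of $G_1$, the $K$ new hubs can be permuted together with their lines, so these lines are coloured alike. Again cut a ring out of each, at the same positions. Let $b(j,i)$ be the $i$-th block of the ring owned by the $j$-th new hub, with $i$ and $j$ taken modulo $K$. Its colouring does not depend on $j$. We may therefore rewire once more, linking $b(j,i)$ to $b(j+1,i+1)$. This gives $K$ rings, each visiting every new hub once, in order. The result is again a copy of $G_*$.

*Part 2.* Rewire in this way the gadget of every cell whose mark is changed. We obtain a colouring of $E'^{\mathcal G}$ in which $q$ has its old colour.

The two coloured theories agree on sentences of rank at most $k$. Indeed, a gadget meets the rest of the theory only in $c$ and $\neg c$. In the $k$-round Ehrenfeucht–Fraïssé game, Duplicator can thus follow a separate winning strategy in each rewired gadget and copy all other moves. It follows that the new colouring is closed, so it contains $M(E'^{\mathcal G})$. ∎

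### Testing a Logic

Two structures, each with a distinguished element, are *$k$-equivalent* if Duplicator can play forever in the $k$-pebble game that starts with one pair of pebbles on those elements. Such elements satisfy the same infinitary formulas with $k$ variables (Kolaitis and Vardi 1992; Libkin 2004, Chapter 11).

A logic has *width* $k$ if $k$-equivalent elements always receive the same tags. If the conditions of a logic use at most $k$ variables, then each stage of its iteration is definable by such formulas. So the logic has width $k$, on infinite theories as well as finite ones.

**Lemma 4** *From $f$, $g$, $\mathcal G$ and $k$ one can compute a number $\theta$ such that $(A(\vec n)^{\mathcal G},q)$ and $(A(\vec n')^{\mathcal G},q)$ are $k$-equivalent whenever $\min(n_i,\theta)=\min(n_i',\theta)$ for all $i$. The same holds for $B$.*

*Proof.* Give each element a unique name, consisting of a label and a tuple of members of the $X_i$. This is immediate for members of $X_i$, $U$, $V$ and $W$. A cell takes the tuples of its two coordinates, and a defeater takes those of its two atoms. A negated atom takes the tuple of its atom, and an element of a gadget takes the tuple of its cell. The atom $q$ and its rule take the empty tuple.

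The label records all remaining information. It comes from a finite set independent of $\vec n$, and it determines the length of the tuple and the set $X_i$ of each entry. Let $d\ge1$ bound the lengths. Whether a name is in use, and whether named elements are equal or related, depends only on the labels and on which entries are equal.

Let $\theta=kd$. Duplicator keeps labels equal, and maintains a bijection between the entries of the pebbled names that respects the sets $X_i$ and carries each pebbled tuple to its partner. When a pebble is lifted, at most $(k-1)d$ entries remain in use. Corresponding sets $X_i$ either have the same size or both have at least $kd$ members. So the bijection can be extended to the entries of any new name. ∎

### The Incompleteness Theorem

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), it is undecidable whether $f=g$ has a solution in the natural numbers. The solvable equations are recursively enumerable, so the unsolvable ones are not.

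**Theorem 5** *For every framework there is a coherent logic that no member of the framework covers. This logic extends $DL$ and uses only the tags $\pm\Delta$ and $\pm\partial$.*

*Proof.* Let $M$ be a logic and $\mathcal G$ its triple from Lemma 3. Say that $M$ *certifies* $(f,g)$ if, for all $\vec n\in\mathbb N^m$,

$$+\partial q\in M(A(\vec n)^{\mathcal G})\quad\text{and}\quad-\partial q\in M(B(\vec n)^{\mathcal G}). \tag{2}$$

We make three observations.

First, certification is decidable. By Lemma 4, applied to a width of $M$, it suffices to check the finitely many $\vec n$ with all $n_i\le\theta$.

Second, if $M$ covers $L_{f,g}$ then $M$ certifies $(f,g)$. By Lemma 3(1), the conclusions of $DL$ satisfy $\Phi_U$ on $A(\vec n)^{\mathcal G}$ and $\Phi_V$ on $B(\vec n)^{\mathcal G}$. Since $q$ is idle, $L_{f,g}$ draws both conclusions in (2).

Third, if $M$ is coherent and certifies $(f,g)$, then $f=g$ has no solution. For if $\vec n$ were a solution, $S(\vec n)$ would exist. By (2) and Lemma 3(2), $M$ would conclude both $+\partial q$ and $-\partial q$ on the finite theory $S(\vec n)^{\mathcal G}$.

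By the first and third observations, the equations certified by some member of the framework form a recursively enumerable set of unsolvable equations. Some unsolvable equation $f=g$ lies outside this set. Then $L_{f,g}$ is coherent by Lemma 2, and no member covers it by the second observation. ∎

For strong negation the equation $n=n+1$ is enough.

**Corollary 6** *The logic $L_{n,n+1}$ is coherent, but it is not covered by any logic that satisfies the Principle of Strong Negation, whatever the number of tags.*

*Proof.* Coherence follows from Lemma 2. A covering logic $M$ satisfies (2) for all finite $n$, and hence for $n=\aleph_0$ by Lemma 4. The board $S(\aleph_0)$ exists. By Lemma 3(2), $M$ concludes both $+\partial q$ and $-\partial q$ on $S(\aleph_0)^{\mathcal G}$. But the principle guarantees coherence on infinite theories. ∎

The obligation that Nute places on the designer can also be impossible to discharge, however the logic is reformulated.

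**Corollary 7** *If ZFC is consistent, there is a coherent logic $L$ such that no logic covering $L$ can be proved coherent in ZFC.*

*Proof.* Incoherence has a finite witness, so it is provable whenever it holds. Hence the logics that ZFC proves coherent are coherent. They are recursively enumerable, and so form a framework. ∎

## Tags on Pairs

Lemma 3 depends on conclusions being colourings of single elements. A meta-program may also have auxiliary predicates that relate two arbitrary elements. Accordingly, define a *binary logic* in the same way as a logic, except that some tags are attached to ordered pairs.

**Theorem 8** *From a logic $L$ one can construct a binary logic that satisfies the Principle of Strong Negation and, if $L$ is coherent, has the same $\pm\partial$ conclusions as $L$ on every finite theory. The same is true with a function-free meta-program under Kunen's semantics in place of the binary logic.*

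*Proof.* Fix a finite theory $D$. For a set $Z$ of conclusions of $L$, let $\Gamma(Z)$ be $Z$ together with all conclusions whose conditions hold for $Z$. Let $|\alpha|$ be the least $i$ with $\alpha\in\Gamma^i(\emptyset)$, or $\infty$ if there is none.

Introduce a pair of binary tags for each ordered pair of tags of $L$. We write the new conclusions as $\pm(\alpha\preceq\beta)$, where $\alpha$ and $\beta$ are conclusions of $L$. The condition for $+(\alpha\preceq\beta)$ is the disjunction of two formulas. One is $-(\beta\preceq\alpha)\in P$. The other is the condition of $L$ for $\alpha$, with each test $\gamma\in P$ replaced by $-(\beta\preceq\gamma)\in P$. The condition for $-(\alpha\preceq\beta)$ is the strong negation. By (1), these two conditions say respectively that

$$\alpha\in\Gamma(\{\gamma:-(\beta\preceq\gamma)\in P\}),\qquad \alpha\notin\Gamma(\{\gamma:+(\beta\preceq\gamma)\notin P\}).$$

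We claim that their least closed set is

$$J=\{+(\alpha\preceq\beta):|\alpha|\le|\beta|,\ |\alpha|<\infty\}\cup\{-(\alpha\preceq\beta):|\beta|<|\alpha|\}.$$

Take $P=J$. If $|\beta|$ is finite, both arguments of $\Gamma$ equal $\Gamma^{|\beta|-1}(\emptyset)$. Otherwise the first is $L(D)$ and the second is the set of all conclusions. In each case the conditions yield only members of $J$, so $J$ is closed.

Conversely, we derive the members of $J$ by induction on $i=\min(|\alpha|,|\beta|)$, taking the positive ones first. Suppose $|\alpha|=i\le|\beta|$. Every $-(\beta\preceq\gamma)$ with $|\gamma|<i$ has been derived. So the first argument contains $\Gamma^{i-1}(\emptyset)$, and $+(\alpha\preceq\beta)$ follows. Now suppose $|\beta|=i<|\alpha|$. Every $+(\beta\preceq\gamma)$ with $|\gamma|\ge i$ has just been derived. So the second argument is contained in $\Gamma^{i-1}(\emptyset)$, and $-(\alpha\preceq\beta)$ follows. This proves the claim.

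Finally, let the new logic infer $+\tau a$ from $+({+\tau a}\preceq{-\tau a})$, and $-\tau a$ from $-({+\tau a}\preceq{-\tau a})$. These conditions are strong negations of each other. Whenever $L$ derives at most one of $+\tau a$ and $-\tau a$, the new logic derives exactly the same one, or neither.

For the meta-program, take the conditions of the positive tags as clause bodies, writing tests of positive tags as atoms and tests of negative tags as negated atoms. Supply the relations of $D$, and equality, as facts. Convert the bodies to normal clauses as in (Lloyd and Topor 1984), with all variables restricted to elements of $D$. Kunen's semantics (Kunen 1987) iterates the three-valued consequence operator, under which a body is false exactly when its strong negation holds. It therefore computes the conclusions above. ∎

Antoniou et al. assume strong negation in their representation theorem for Nute's logics. Theorem 8 shows that, for logics in our sense and their conclusions on finite theories, coherence alone suffices. Together with Corollary 6, it also shows that their meta-programs are strictly more expressive than logics that satisfy their principle with tags on literals and rules.

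## Combining Logics

The construction in Theorem 8 compares the lengths of derivations, and so needs access to all of them. A logic that is one part of a larger system sees only the conclusions of the other parts.

### Modules

An *open theory* $(D,I)$ is a finite theory with a coherent set $I$ of *imported* conclusions $\pm\iota p$, where $p$ ranges over the atoms of $D$. Every such $I$ could be supplied by $DL$ from a separate theory: make $p$ a fact, give it no rule, or make it idle.

Conditions may now test the tags $\pm\iota$, which have no inference rules. The conclusions of a logic are the least closed set containing $I$. Covering now refers to all open theories. Lemma 1 holds with the same proof.

A *module* is any algorithm that maps open theories to sets of $\pm\partial$ conclusions. It is *safe* if its output is always coherent and never loses a conclusion when $I$ grows. Width is defined as before, with $I$ treated as two unary relations.

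For example, take a meta-program without function symbols or constants that reads $D$ as facts and $I$ as a fixed three-valued predicate. Interpret it under Kunen's semantics or the well-founded semantics (Van Gelder, Ross and Schlipf 1991). Both semantics are consistent and monotone in the information supplied, so the module is safe. Both are computed by iterating fixed first-order formulas, so a width can be read off the program. There is no bound on the arity of its predicates.

**Theorem 9** *Suppose an algorithm lists safe modules, each together with a width. Then there is a logic, coherent on all open theories, that no listed module covers.*

*Proof.* Define $L_{f,g}$ as before, but let $\Phi_U$ and $\Phi_V$ test $\pm\iota$ in place of $\pm\partial$. Lemma 2 is unchanged. Replace $E^{\mathcal G}$ by the open theory $(D(E),I_E)$, where $I_E$ contains $+\iota c$ for the cells marked $1$ and $-\iota c$ for the cells marked $0$.

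The three observations in the proof of Theorem 5 still hold. The first holds because the proof of Lemma 4 applies to these open theories. The second holds because $I_{A(\vec n)}$ satisfies $\Phi_U$ and $I_{B(\vec n)}$ satisfies $\Phi_V$. For the third, changing marks to $*$ shrinks $I_E$, so safety takes the place of Lemma 3(2). The rest of the proof is the same. ∎

The assumption on width cannot simply be dropped. Given a logic, a module could test whether it is coherent on $D$ for every $I$, run it if so, and otherwise conclude nothing. These modules are safe and cover all logics that are coherent on open theories. If P = NP they can be made to run in polynomial time. Thus a version of Theorem 9 with polynomial time in place of width would imply P ≠ NP.

### The Cost of Pooling

A programmer can escape bounded width by ordering the theory, counting its elements, or compiling it into a special ground program. We now show that, for the two semantics above, no such preparation gives an efficient solution. This holds even for a very simple combination: accepting the conclusions of two logics that never disagree.

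A *ground program for $D$* is a finite propositional normal logic program with an *input atom* for each atom $p$ of $D$. Input atoms occur only in bodies. Given $I$, the input atom for $p$ is held true if $+\iota p\in I$, false if $-\iota p\in I$, and undefined otherwise. The program may depend on $D$ in any way.

**Theorem 10** *There are logics $L^+$ and $L^-$ satisfying the Principle of Strong Negation, and theories $D_n$ of size $O(n^2)$, with the following properties.*

1. *On every open theory, the union of the conclusions of $L^+$ and $L^-$ is coherent.*
2. *Suppose that a ground program for $D_n$, under Kunen's or the well-founded semantics, makes a designated atom true whenever $L^+$ concludes $+\partial q$ from $(D_n,I)$, and false whenever $L^-$ concludes $-\partial q$. Then the program has size at least $2^{n^{1/3-o(1)}}$.*

We use Theorem 1 of (Cavalar et al. 2025): a monotone Boolean circuit that decides whether an $n\times n$ bipartite graph has a perfect matching has size at least $2^{n^{1/3-o(1)}}$.

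*Proof.* Consider structures consisting of disjoint sets $X$ and $Y$, a proper subset $T$ of $X$, and three kinds of cell with their projections. There are cells $e_{xy}$ and $a_{xy}$ for $(x,y)\in X\times Y$, and cells $z_{tv}$ for $(t,v)\in T\times(X\cup Y)$. Call a cell *on* if it is tagged $+\iota$, and *off* if it is tagged $-\iota$.

The conditions $\Psi^+$ and $\Psi^-$ both require the theory to describe such a structure. In addition:

- $\Psi^+$ requires that for every $x$ there is a $y$ with $a_{xy}$ and $e_{xy}$ on. Of any two distinct $a$-cells that share a coordinate, at least one must be off.
- $\Psi^-$ requires that for all $x$ and $y$, either $e_{xy}$ is off, or $z_{tx}$ or $z_{ty}$ is on for some $t$. Of any two distinct $z$-cells with the same first coordinate, at least one must be off.

These conditions are exclusive. For a coherent set, $\Psi^+$ gives a matching of $|X|$ edges, none of which is off. Then $\Psi^-$ gives at most $|T|<|X|$ vertices that meet all these edges, which is impossible.

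Let $L^+$ consist of the conditions for the positive tags of $DL[\Psi^+,\Psi^-]$ and their strong negations. Let $L^-$ consist of the conditions for its negative tags and their strong negations. The strong negation of an extended condition implies the opposite condition of $DL$. So every condition of $L^+$ or $L^-$ implies the corresponding condition of $DL[\Psi^+,\Psi^-]$, and part 1 follows from Lemma 1.

Let $D_n$ encode the structure with $|X|=|Y|=n$ and $|T|=n-1$. Take a program of size $s$ as in part 2. The well-founded model extends Kunen's, so it suffices to treat the well-founded semantics.

*A three-valued circuit.* Write false, undefined and true as $0,\frac12,1$. The well-founded model is computed by the following form of the alternating fixpoint (Van Gelder 1993).

Given a valuation $\nu$, start all non-input atoms at $0$. Repeatedly give each the maximum, over its clauses, of the minimum value in the body, evaluating `not` $p$ as $1-\nu(p)$. The atoms with value $1$, and those with value at least $\frac12$, each follow a monotone Boolean iteration. So the values settle within $s$ rounds, at a valuation $\Omega(\nu)$. Now start with all non-input atoms at $\frac12$ and iterate $\Omega$. Each step that changes the valuation decides a new atom, so the well-founded model is reached within $s$ steps.

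Hence the value of the designated atom is computed by a circuit of size $O(s^3)$ over $\min$, $\max$, $1-x$ and the three constants. Push the negations down to the inputs, which at most doubles the size, and call the result $Q$.

*A monotone circuit.* Obtain a Boolean circuit $Q'$ by replacing the leaves of $Q$ as follows.

- An unnegated $e_{xy}$ becomes the variable for the edge $xy$.
- Every $a_{xy}$, negated or not, and the constant $1$ become $1$.
- Every other leaf, including the constant $\frac12$, becomes $0$.

Then $Q'$ is monotone. We show that it decides whether a graph $G$ has a perfect matching.

Suppose it has one. Turn on the $e$-cells of the edges of $G$. Turn on the $a$-cells of the matching and turn off the other $a$-cells. Leave all other inputs undefined. Then $\Psi^+$ holds, so $Q$ has value $1$. Rounding $\frac12$ down to $0$ commutes with $\min$ and $\max$, so the value is still $1$ when every leaf is rounded down. Each rounded leaf is at most the corresponding leaf of $Q'(G)$. Hence $Q'(G)=1$.

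Suppose it has none. By König's theorem, $G$ has a vertex cover with at most $n-1$ vertices. Assign these vertices to distinct members of $T$, turn on the corresponding $z$-cells and turn off the others. Turn off the $e$-cells of the non-edges of $G$. Leave all other inputs undefined. Then $\Psi^-$ holds, so $Q$ has value $0$, and this remains so when every leaf is rounded up. After rounding, each unnegated $e_{xy}$ has its value in $G$, and every $a$-leaf has value $1$. So each rounded leaf is at least the corresponding leaf of $Q'(G)$. Hence $Q'(G)=0$.

Thus perfect matching has a monotone circuit of size $O(s^3)$, and the bound follows. ∎

Each of $L^+$ and $L^-$ alone has a function-free meta-program, by the last step in the proof of Theorem 8, and hence ground programs of polynomial size. The two use the same notion of failure. The cost in Theorem 10 therefore comes entirely from combining them.

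## Conclusion

We have shown that no effective design principle reaches all coherent defeasible logics, when inference rules are positive and first-order and tags are attached to single literals or rules. Tags on pairs close the gap for a logic used alone. For logics that import conclusions, the gap remains for every effective family of safe modules with known widths. Under Kunen's and the well-founded semantics, it cannot be closed by ground programs of polynomial size either.

The logics that witness these results were built for the purpose, and their conditions inspect the theory as a whole. The familiar variants of $DL$ inspect only the rules for a literal and its complement, and use few variables. Whether a complete design principle exists for such restricted formats is not settled here.

## References

[Antoniou, Billington, Governatori and Maher 2000] G. Antoniou, D. Billington, G. Governatori and M.J. Maher. 2000. A Flexible Framework for Defeasible Logics. In *Proc. AAAI-2000*. arXiv:cs/0003013.

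[Billington et al. 2010] D. Billington, G. Antoniou, G. Governatori and M.J. Maher. 2010. An Inclusion Theorem for Defeasible Logics. *ACM Transactions on Computational Logic* 12(1).

[Cavalar et al. 2025] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov. 2025. Monotone Circuit Complexity of Matching. arXiv:2507.16105.

[Fagin, Stockmeyer and Vardi 1995] R. Fagin, L.J. Stockmeyer and M.Y. Vardi. 1995. On Monadic NP vs. Monadic co-NP. *Information and Computation* 120: 78–92.

[Governatori and Maher 2017] G. Governatori and M.J. Maher. 2017. Annotated Defeasible Logic. *Theory and Practice of Logic Programming* 17. arXiv:1707.04734.

[Governatori et al. 2013] G. Governatori, F. Olivieri, A. Rotolo and S. Scannapieco. 2013. Computing Strong and Weak Permissions in Defeasible Logic. *Journal of Philosophical Logic* 42. arXiv:1212.0079.

[Ikenmeyer et al. 2019] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and K. Sreenivasaiah. 2019. On the Complexity of Hazard-Free Circuits. *Journal of the ACM* 66(4).

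[Ioannidis and Ramakrishnan 1995] Y.E. Ioannidis and R. Ramakrishnan. 1995. Containment of Conjunctive Queries: Beyond Relations as Sets. *ACM Transactions on Database Systems* 20(3).

[Jukna 2021] S. Jukna. 2021. Notes on Hazard-Free Circuits. *SIAM Journal on Discrete Mathematics* 35. arXiv:2012.10976.

[Kolaitis and Vardi 1992] P.G. Kolaitis and M.Y. Vardi. 1992. Infinitary Logics and 0–1 Laws. *Information and Computation* 98: 258–294.

[Krajíček 1997] J. Krajíček. 1997. Interpolation Theorems, Lower Bounds for Proof Systems, and Independence Results for Bounded Arithmetic. *Journal of Symbolic Logic* 62: 457–486.

[Kunen 1987] K. Kunen. 1987. Negation in Logic Programming. *Journal of Logic Programming* 4: 289–308.

[Kunen 1988] K. Kunen. 1988. Some Remarks on the Completed Database. In *Proc. Fifth International Conference and Symposium on Logic Programming*, MIT Press.

[Libkin 2004] L. Libkin. 2004. *Elements of Finite Model Theory.* Springer.

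[Lloyd and Topor 1984] J.W. Lloyd and R.W. Topor. 1984. Making Prolog more Expressive. *Journal of Logic Programming* 1(3): 225–240.

[Maher 2012] M.J. Maher. 2012. Relative Expressiveness of Defeasible Logics. *Theory and Practice of Logic Programming* 12. arXiv:1210.1785.

[Maher 2024] M.J. Maher. 2024. Which are the True Defeasible Logics? *Journal of Applied Non-Classical Logics*.

[Matiyasevich 1993] Y. Matiyasevich. 1993. *Hilbert's Tenth Problem.* MIT Press.

[Moschovakis 1974] Y.N. Moschovakis. 1974. *Elementary Induction on Abstract Structures.* North-Holland.

[Nute 1994] D. Nute. 1994. Defeasible Logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming Vol. 3*, 353–395, Oxford University Press.

[Stolboushkin and Taitslin 1999] A.P. Stolboushkin and M.A. Taitslin. 1999. Finite Queries Do Not Have Effective Syntax. *Information and Computation* 153.

[Van Gelder 1993] A. Van Gelder. 1993. The Alternating Fixpoint of Logic Programs with Negation. *Journal of Computer and System Sciences* 47: 185–221.

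[Van Gelder, Ross and Schlipf 1991] A. Van Gelder, K.A. Ross and J.S. Schlipf. 1991. The Well-Founded Semantics for General Logic Programs. *Journal of the ACM* 38: 620–650.
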